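\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\IF}{\mathbf{1}}
\newcommand{\tP}{\widetilde\Psi}
\newcommand{\tp}{\widetilde\psi}
\newcommand{\itg}{\lfloor t/\gamma\rfloor}
\newcommand{\weakto}{\rightsquigarrow}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Limit Theorems for\\
Generalized Regularized Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

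\begin{abstract}
Inference for penalized online learning calls for the law of the whole training
path. For generalized regularized dual averaging (gRDA) with a small constant
step size, \citet{CC19} described this law by an ODE limit and a functional
central limit theorem. We give short proofs of both theorems at full strength.
The central limit theorem is obtained by substituting the proposed expansion of
the iterates into the recursion and applying Gronwall's inequality. This removes
the weak convergence theory of argmin processes, the tightness argument for the
rescaled iterates and the martingale problem from the original proof. Three of
its regularity assumptions are not needed. For the $\ell_1$ penalty, the same
argument gives the limit across sign changes of the mean trajectory.
\end{abstract}

\section{Introduction}\label{sec:intro}

When observations $Z_1,Z_2,\dots$ arrive in a stream, a root of
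$G(w)=\E[\nabla f(w;Z)]$ is commonly sought by stochastic gradient descent
(SGD). Regularized dual averaging \citep{X10} adds a convex penalty $\Pc$ in a
way that can make the iterates exactly sparse. \citet{CC19} let the weight of the
penalty be a general function $g(n,\gamma)\ge0$ of the iteration $n$ and the
step size $\gamma$:
\begin{equation}\tag{\texttt{gRDA}}\label{eq:grda}
w_n=\argmin_{w\in\R^d}\big\{F(w)+g(n,\gamma)\Pc(w)-w^\top v_n\big\},\qquad
v_n=v_0-\gamma\sum_{k<n}\nabla f(w_k;Z_{k+1}),
\end{equation}
with $F$ strongly convex. Their two main theorems concern $\gamma\to0$ on the
time scale $t=n\gamma$. The first says that $(v_n,w_n)$ follows a path
$(v(t),w(t))$ given by an ordinary differential equation (ODE). The second says
that the deviations from this path, divided by $\sqrt\gamma$, converge to a pair
$(V,W)$ given by a stochastic differential equation whose drift is in general
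nonlinear. These results underlie their confidence bands and the pruning method
of \citet{CWXC20}.

The obstacle is the nonsmooth, time-varying minimization inside the recursion.
The original proof treats it as a random optimization problem. It extends the
argmin theorem of \citet{K09} to Skorohod space, proves that the stopped
deviations are tight, identifies their limit points through a stopped martingale
problem, and finally removes the stopping.

Our first contribution is a proof of both theorems in which the argmin theorem
and those three steps do not occur. The map from $v_n$ to $w_n$ is deterministic
and Lipschitz, and its convergence is a few lines of convex analysis. Once the
rescaled noise has been coupled with its Gaussian limit, the path
\begin{equation}\label{eq:ansatz}
y_\gamma(t)=v(t)+\sqrt\gamma\,V(t)
\end{equation}
satisfies the integral form of the recursion up to $o(\sqrt\gamma)$, by the
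definition of the derivative of $G$. Gronwall's inequality then gives
$v_{\itg}=y_\gamma(t)+o_P(\sqrt\gamma)$, which is the central limit theorem. A
single truncation handles the noise in both theorems. No result of \citet{CC19}
is used, and even the required martingale central limit theorem is proved here.

Our second contribution is a by-product. The comparison with \eqref{eq:ansatz}
needs the rescaled minimization maps to converge only pointwise and boundedly.
It therefore covers the $\ell_1$ penalty without the sign stability assumed by
\citet{CC19}, and indeed every finite convex penalty with weight of order
$\sqrt\gamma$ when $F=\frac12|\cdot|^2$.

Section~\ref{sec:smd} writes the algorithm in mirror descent form.
Section~\ref{sec:main} states the theorems, and Section~\ref{sec:disc} comments
on the method. Complete proofs follow the references, in
Sections~\ref{sec:cvx}--\ref{sec:aux}.

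\medskip\noindent\textbf{Related works.}
We know of no proof of the two theorems other than the original one. The devices
used here are classical, and our claim is only that they suffice. The compactness
argument for the ODE limit is the usual one in stochastic approximation
\citep{BKS93,KY03}, and \citet{CC19} use it too. The local Bregman divergence
\eqref{eq:breg}, and the observation that it links the two deviations, are
theirs. The argument that locates minimizers of convex functions is the one in
\citet{HP93}.

Coupling the noise and then applying Gronwall's inequality goes back at least to
\citet{K78}. The closest precedents for our treatment of a nonsmooth drift are in
queueing theory: the strong approximations of \citet{MMR98}, and the continuity
of the solution map of an integral equation in \citet[Theorem~4.1]{PTW07}.
Recently \citet{KW26} used such a solution map for constant step SGD near a
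minimizer, and \citet{DD26} used Skorohod representation and a delta method for
kernel gradient flows. \citet{BMY24} study the fluctuations of SGD around the
gradient flow when the variance is infinite.

\medskip\noindent\textbf{Notations.}
The Euclidean and operator norms are written $|\cdot|$, and $B_K$ is the closed
ball of radius $K$ about $0$. For a path $x$ put
$\|x\|_T=\sup_{0\le t\le T}|x(t)|$. As in \citet{CC19}, $\gamma$ tends to $0$
along a sequence. We set $[t]=\gamma\itg$ and $\Fc_k=\sigma(Z_1,\dots,Z_k)$. Weak
convergence is denoted by $\weakto$, and $D([0,\infty))^d$ carries the product
Skorohod topology. In this topology, convergence to a continuous path is the same
as locally uniform convergence.

\section{Mirror descent representation}\label{sec:smd}

The regularizers are subject to the following standing condition.
\begin{itemize}
\item[\textbf{(R)}] $\Pc:\R^d\to\R$ is convex, and $F:\R^d\to\R$ is
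$\beta$-strongly convex for some $\beta>0$.
\end{itemize}
A strongly convex $\Phi:\R^d\to\R$ is continuous and grows at least
quadratically, so its \emph{mirror map}
\[
\nabla\Phi^*(x):=\argmin_{u\in\R^d}\{\Phi(u)-u^\top x\}
\]
is well defined. If $\Phi$ also depends on $t$, the map is formed for each fixed
$t$. Put
\[
\Psi_\gamma(t,w)=F(w)+g(\itg,\gamma)\Pc(w),\qquad
\psi_\gamma=\nabla\Psi_\gamma^*.
\]
For a deterministic $v_0$, the algorithm \eqref{eq:grda} becomes
\citep{OCC15,CC19}
\begin{equation}\tag{\texttt{gRDA-SMD}}\label{eq:smd}
w_n=\psi_\gamma(n\gamma,v_n),\qquad
v_{n+1}=v_n-\gamma\nabla f(w_n;Z_{n+1}),\qquad n\ge0.
\end{equation}
The processes to be studied are $v_\gamma(t)=v_{\itg}$ and
$w_\gamma(t)=w_{\itg}=\psi_\gamma(t,v_\gamma(t))$.

Separate the update into drift and noise by writing
\[
b_\gamma=G\circ\psi_\gamma,\qquad
\xi_k=G(w_k)-\nabla f(w_k;Z_{k+1}),\qquad
N_\gamma(t)=\int_0^t\xi_{\lfloor s/\gamma\rfloor}\,ds.
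\]
Summing \eqref{eq:smd} gives the identity on which both proofs rest:
\begin{equation}\label{eq:int}
v_\gamma(t)=v_0-\int_0^{[t]}b_\gamma(s,v_\gamma(s))\,ds+N_\gamma([t]).
\end{equation}

\section{Asymptotic analysis}\label{sec:main}

We keep the names that \citet{CC19} gave to their conditions. The function
$\nabla f$ and its suprema below are understood to be measurable. No continuity
of $\nabla f(\cdot\,;z)$ is assumed.

\subsection{Asymptotic trajectory}\label{sec:at}

The first theorem has three hypotheses besides (R).
\begin{description}
\item[(S)] $Z,Z_1,Z_2,\dots$ are independent and identically distributed.
\item[(M)] $G$ is continuous, and $\E\sup_{w\in B_K}|\nabla f(w;Z)|<\infty$ for
all $K$.
\item[($g$-lim)] $g(\itg,\gamma)$ converges locally uniformly in $t\ge0$ to a
continuous function $g^\dagger(t)$.
\end{description}
Let $\Psi(t,w)=F(w)+g^\dagger(t)\Pc(w)$, $\psi=\nabla\Psi^*$ and $b=G\circ\psi$.
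The limiting system is
\begin{equation}\label{eq:ode}
v(t)=v_0-\int_0^t b(s,v(s))\,ds,\qquad w(t)=\psi(t,v(t)).
\end{equation}
Its solutions live on intervals starting at $0$. Uniqueness means that any two
agree on their common domain, and $v$ then denotes the maximal one. For $K>0$ set
\[
\tau_\gamma^K=\inf\{t:|v_\gamma(t)|\ge K\},\qquad
(v_\gamma^K,w_\gamma^K)(t)=(v_\gamma,w_\gamma)(t\wedge\tau_\gamma^K),\qquad
\tau^K=\inf\{t:|v(t)|\ge K\}.
\]

\begin{theo}[Asymptotic trajectory; Theorem 3.1 of \citealp{CC19}]\label{th:at}
Assume (R), (S), (M) and ($g$-lim).
\begin{itemize}
\item[(a)] For each $K$, the sequence $(v_\gamma^K,w_\gamma^K)$ is relatively
compact in law in $D([0,\infty))^{2d}$. Each limit $(v,w)$ almost surely
satisfies \eqref{eq:ode} for $t<\tau^K$.
\item[(b)] If \eqref{eq:ode} has a unique solution, then for all $K$ and $T$,
\[
\sup_{t\le T\wedge\tau^K}
\big\{|v_\gamma^K(t)-v(t)|+|w_\gamma^K(t)-w(t)|\big\}\pto0.
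\]
\item[(c)] If every solution of \eqref{eq:ode} on a bounded interval is bounded,
then $(v_\gamma,w_\gamma)$ is relatively compact in law, and each limit almost
surely satisfies \eqref{eq:ode} on $[0,\infty)$.
\end{itemize}
\end{theo}
Section~\ref{sec:pfat} contains the proof.

\subsection{Distributional dynamics}\label{sec:dd}

Suppose that \eqref{eq:ode} has a solution on $[0,\infty)$. Define the deviations
\[
V_\gamma=\frac{v_\gamma-v}{\sqrt\gamma},\qquad
W_\gamma=\frac{w_\gamma-w}{\sqrt\gamma},
\]
and the local Bregman divergence
\begin{equation}\label{eq:breg}
\tP_\gamma(t,u)=\gamma^{-1}\big\{\Psi_\gamma(t,w(t)+\sqrt\gamma\,u)
-\Psi_\gamma(t,w(t))-\sqrt\gamma\,u^\top v(t)\big\}.
\end{equation}
Let $\Sigma(w)$ be the covariance matrix of $\nabla f(w;Z)$. Two further
conditions enter.
\begin{description}
\item[(L)] $G$ is continuously differentiable, $\Sigma$ is continuous, and
$\E\sup_{w\in B_K}|\nabla f(w;Z)|^2<\infty$ for all $K$.
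\item[($\tP$-lim)] For each $u$, $\tP_\gamma(\cdot,u)$ converges locally
uniformly on $[0,\infty)$ to a continuous real function $\tP(\cdot,u)$.
\end{description}
The functions $\tP_\gamma(t,\cdot)$ are $\beta$-strongly convex, and hence so is
their limit. Write $\tp_\gamma=\nabla\tP_\gamma^*$ and $\tp=\nabla\tP^*$.

\begin{theo}[Distributional dynamics; Theorem 3.5 of \citealp{CC19}]\label{th:dd}
Assume (R), (S), (M), (L), ($g$-lim) and ($\tP$-lim), and let \eqref{eq:ode} have
a solution on $[0,\infty)$. Let $M$ be a continuous centered Gaussian process
with independent increments and $\E[M(t)M(t)^\top]=\int_0^t\Sigma(w(s))\,ds$.
Then the system
\begin{equation}\label{eq:sde}
V(t)=-\int_0^t\nabla G(w(s))\,\tp(s,V(s))\,ds+M(t),\qquad W(t)=\tp(t,V(t))
\end{equation}
has a pathwise unique solution, and $(V_\gamma,W_\gamma)\weakto(V,W)$ in
$D([0,\infty))^{2d}$.
\end{theo}
Section~\ref{sec:pfdd} contains the proof. The original statement also asks that
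$\tP(t,\cdot)$ be lower semicontinuous, that its subgradients at some point be
locally bounded in $t$, and that $\tP_\gamma(\cdot,u)$ be c\`adl\`ag. We use none
of these. Uniqueness in \eqref{eq:ode} follows from (L).

\subsection{Distributional analysis without sign stability}\label{sec:l1}

The leading case in applications is $F=\frac12|\cdot|^2$, with
\begin{equation}\label{eq:gdd}
\gamma^{-1/2}g(\itg,\gamma)\to g^\ddagger(t)
\quad\text{locally uniformly in $t$, for a continuous $g^\ddagger$.}
\end{equation}
Here $g^\dagger=0$, so \eqref{eq:ode} reads $\dot v=-G(v)$ and $w=v$. Writing
$\Pc'(w;u)$ for the one-sided directional derivative, put
\begin{equation}\label{eq:tPdir}
\tP(t,u)=\tfrac12|u|^2+g^\ddagger(t)\,\Pc'(w(t);u),\qquad \tp=\nabla\tP^*.
\end{equation}
For $\Pc=\|\cdot\|_1$ the second term is the local penalty of \citet{KF00}, and
\[
\tp_j(t,x)=
\begin{cases}
x_j-g^\ddagger(t)\sgn w_j(t),& w_j(t)\ne0,\\
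\sgn(x_j)\,(|x_j|-g^\ddagger(t))_+,& w_j(t)=0,
\end{cases}
\]
where $j$ indexes coordinates. If a coordinate of $w$ changes sign while
$g^\ddagger>0$, then $\tP$ jumps in $t$ and ($\tP$-lim) fails. For this reason
Theorem~3.13 of \citet{CC19} is confined to intervals on which every
$\sgn w_j(t)$ is constant, called \emph{sign stable}, and it assumes that
$V_\gamma$ converges at the left endpoint. Neither restriction is needed for
$V_\gamma$.

\begin{theo}[General convex penalty]\label{th:l1}
Let $F=\frac12|\cdot|^2$ and let $\Pc:\R^d\to\R$ be convex. Assume (S), (M), (L)
and \eqref{eq:gdd}, and let \eqref{eq:ode} have a solution on $[0,\infty)$. Define
$(V,W)$ by \eqref{eq:sde} and \eqref{eq:tPdir}.
\begin{itemize}
\item[(a)] $V_\gamma\weakto V$ in $D([0,\infty))^d$, jointly with
$W_\gamma(t_i)\weakto W(t_i)$ at any finite set of times $t_i$.
\item[(b)] If $\Pc=\|\cdot\|_1$, then also
$(V_\gamma,W_\gamma)\weakto(V,W)$ in $D(\Tc)^{2d}$ for every compact sign stable
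interval $\Tc$.
\end{itemize}
\end{theo}
Section~\ref{sec:pfl1} contains the proof.

\section{Discussion and future works}\label{sec:disc}

The proofs keep the regularizer and the data apart. The regularizer acts only
through the Lipschitz constant and the limits of its mirror maps. The data act
only through the two conclusions of Lemma~\ref{lem:noise}. Extending the theorems
to dependent observations thus amounts to establishing those two conclusions for
the noise. Rates of convergence would require a quantitative coupling of the
noise, together with rates for $\tp_\gamma$ and a modulus of continuity for
$\nabla G$. The bound \eqref{eq:gron} would then transfer them to the iterates.

\bigskip
\begin{center}\Large\bf SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\noindent The labels (A1)--(A5) refer to textbook facts stated in
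Section~\ref{sec:aux}.

\section{Mirror maps of strongly convex functions}\label{sec:cvx}

\begin{lemma}\label{lem:cvx}
Let all functions below be finite and $\beta$-strongly convex in $u\in\R^d$.
\begin{itemize}
\item[(a)] $\nabla\Phi^*$ is $\beta^{-1}$-Lipschitz.
\item[(b)] If $\Phi_n\to\Phi$ pointwise and $x_n\to x$, then
$\nabla\Phi_n^*(x_n)\to\nabla\Phi^*(x)$.
\item[(c)] Suppose that, for each $u$, $\Phi_n(\cdot,u)$ converges uniformly on a
compact interval $\Tc$ to a continuous function $\Phi(\cdot,u)$. Then
$\nabla\Phi^*$ is continuous on $\Tc\times\R^d$, and
$\nabla\Phi_n^*\to\nabla\Phi^*$ uniformly on compact subsets of $\Tc\times\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $u=\nabla\Phi^*(x)$ and $u'=\nabla\Phi^*(x')$. Strong convexity gives
$\Phi(u')-\Phi(u)\ge(u'-u)^\top x+\frac\beta2|u'-u|^2$. Adding the symmetric
inequality yields $\beta|u-u'|^2\le(u-u')^\top(x-x')$.

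(b) Put $h_n(u)=\Phi_n(u)-u^\top x_n$ and $h(u)=\Phi(u)-u^\top x$, and let $u_*$
minimize $h$. On the sphere $|u-u_*|=\varepsilon$ we have
$h\ge h(u_*)+\beta\varepsilon^2/2$. By (A1), $h_n>h_n(u_*)$ on that sphere for
large $n$. Convexity then places the minimizer of $h_n$ inside the sphere.

(c) If $(t_n,x_n)\to(t,x)$, then $\Phi(t_n,\cdot)$ and $\Phi_n(t_n,\cdot)$ both
tend pointwise to $\Phi(t,\cdot)$. By (b), $\nabla\Phi^*(t_n,x_n)$ and
$\nabla\Phi_n^*(t_n,x_n)$ both tend to $\nabla\Phi^*(t,x)$. The first limit is
continuity. The two together hold along any subsequence, which gives uniform
convergence on compact sets.
\end{proof}

\section{Proofs for Section \ref{sec:main}}\label{sec:pf}

One lemma treats the noise in all three theorems. Its part (b) is a special case
of the martingale functional central limit theorem
\citep[Theorem~7.1.4]{EK86}. We include the standard direct argument.

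\begin{lemma}\label{lem:noise}
Fix $T$ and a measurable function $H\ge0$. For each $\gamma$ and
$0\le k\le T/\gamma$, let $\eta_k=\eta_k^\gamma$ be $\Fc_{k+1}$-measurable with
$\E[\eta_k|\Fc_k]=0$ and $|\eta_k|\le H(Z_{k+1})$. Put
$X_\gamma(t)=\int_0^t\eta_{\lfloor s/\gamma\rfloor}\,ds$.
\begin{itemize}
\item[(a)] If $\E H(Z)<\infty$, then $\|X_\gamma\|_T\pto0$.
\item[(b)] Suppose that $\E H(Z)^2<\infty$ and that
$\delta_\gamma:=\max_k\big|\E[\eta_k\eta_k^\top|\Fc_k]-S(k\gamma)\big|\pto0$,
where $S$ is deterministic, continuous and positive semidefinite. Then
$\gamma^{-1/2}X_\gamma$ converges weakly in $C([0,T])^d$ to the centered Gaussian
process with independent increments and covariance $\int_0^tS(s)\,ds$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $H$ for $H(Z)$ inside expectations. For $A>0$, let $\eta_k'$ be
$\eta_k\IF\{H(Z_{k+1})\le A\}$ minus its conditional mean given $\Fc_k$, and let
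$\eta_k''=\eta_k-\eta_k'$. Both are martingale differences, and
\[
|\eta_k'|\le2A,\qquad \E|\eta_k''|\le2\E[H;H>A],\qquad
\E|\eta_k''|^2\le\E[H^2;H>A].
\]
Split $X_\gamma=X_\gamma'+X_\gamma''$ accordingly. Each part is a linearly
interpolated martingale.

(a) By (A2), $\E\|X_\gamma'\|_T^2\le16A^2\gamma(T+\gamma)$. Also
$\E\|X_\gamma''\|_T\le2T\,\E[H;H>A]$. Let $\gamma\to0$ and then $A\to\infty$.

(b) We have $\gamma^{-1/2}(X_\gamma'(t)-X_\gamma'(s))=\sum_kc_k\eta_k'$, where
$\sqrt\gamma\,c_k$ is the length of $[s,t]\cap[k\gamma,(k+1)\gamma]$. Since
$\sum_kc_k^2\le t-s$, (A2) bounds the fourth moment of this increment by
$CA^4(t-s)^2$. So $\gamma^{-1/2}X_\gamma'$ is tight by (A3). By (A2) again,
\[
\E\|\gamma^{-1/2}X_\gamma''\|_T^2\le4(T+\gamma)\,\E[H^2;H>A],
\]
which is uniformly small for large $A$. Hence $\gamma^{-1/2}X_\gamma$ meets the
modulus criterion in (A3) and is tight.

To identify the limit, take a step function $\theta:[0,\infty)\to\R^d$ vanishing
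after $T$, and let $\theta_k$ be its average over $[k\gamma,(k+1)\gamma]$. Set
$\phi_k=\E\exp(i\sqrt\gamma\sum_{j<k}\theta_j^\top\eta_j)$. Conditioning on
$\Fc_k$ and using $|e^{ix}-1-ix+x^2/2|\le x^2\wedge|x|^3$ gives
\[
\big|\phi_{k+1}-\big(1-\tfrac\gamma2\theta_k^\top S(k\gamma)\theta_k\big)\phi_k\big|
\le C\gamma\big\{\E\delta_\gamma+\E[H^2(1\wedge\sqrt\gamma H)]\big\}=o(\gamma)
\]
uniformly in $k$, because $\delta_\gamma\le\E H^2+\|S\|_T$. The factors
multiplying $\phi_k$ lie in $[0,1]$ for small $\gamma$. Iterating over
$k\le T/\gamma$ yields
\[
\E\exp\Big(i\gamma^{-1/2}\!\int_0^T\!\theta^\top dX_\gamma\Big)
=\prod_k\big(1-\tfrac\gamma2\theta_k^\top S(k\gamma)\theta_k\big)+o(1)
\to\exp\Big(-\frac12\int_0^T\!\theta^\top S\theta\,ds\Big).
\]
This determines the finite-dimensional distributions of the limit.
\end{proof}

\subsection{Proof of Theorem \ref{th:at}}\label{sec:pfat}

\step{Step 1. The stopped iterates nearly solve the ODE.}
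Fix $K$ and $T$, and put $Q=[0,T]\times B_K$. By ($g$-lim) and
Lemma~\ref{lem:cvx}(c), $\psi$ is continuous and $\psi_\gamma\to\psi$ uniformly
on $Q$. Each $\psi_\gamma$ is bounded on $Q$, so
$R:=\sup_\gamma\sup_Q|\psi_\gamma|$ is finite. As $G$ is continuous, $b$ is
continuous and $b_\gamma\to b$ uniformly on $Q$. Lemma~\ref{lem:noise} applies to
\begin{equation}\label{eq:eta}
\eta_k=\xi_k\IF\{k\gamma<\tau_\gamma^K\},\qquad
H(z)=\sup_{B_R}|\nabla f(\cdot\,;z)|+\sup_{B_R}|G|,
\end{equation}
for which $X_\gamma=N_\gamma(\cdot\wedge\tau_\gamma^K)$. Define
$a_\gamma^K(t)=v_0-\int_0^{t\wedge\tau_\gamma^K}b(s,v_\gamma^K(s))\,ds$. By
\eqref{eq:int} and Lemma~\ref{lem:noise}(a),
\begin{equation}\label{eq:near}
\|v_\gamma^K-a_\gamma^K\|_T
\le\|X_\gamma\|_T+T\sup_Q|b_\gamma-b|+\gamma\sup_Q|b|\pto0.
\end{equation}

\step{Step 2. Passage to the limit at all levels at once.}
Given $K_0>0$, let $K$ range over $K_0,K_0+1,\dots$ On $[0,T]$ the path
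$a_\gamma^K$ starts at $v_0$ and has Lipschitz constant $\sup_Q|b|$. By the
Arzel\`a--Ascoli theorem, the family $(a_\gamma^K,\tau_\gamma^K)_K$ takes values
in a fixed compact subset of the countable product of copies of
$C([0,\infty))^d\times[0,\infty]$. Any subsequence therefore has a further
subsequence along which this family converges in law, say to $(v^K,\sigma_K)_K$.
By \eqref{eq:near}, $(v_\gamma^K,\tau_\gamma^K)_K$ has the same limit. By (A4) we
may take the latter convergence to be almost sure. The processes
$v_\gamma=\lim_Kv_\gamma^K$, $w_\gamma$ and $a_\gamma^K$ are functions of that
family, so they carry over to the new probability space with the same joint law.

Letting $\gamma\to0$ in \eqref{eq:near} and in the definition of
$\tau_\gamma^K$, we obtain almost surely
\begin{equation}\label{eq:lim}
v^K(t)=v_0-\int_0^{t\wedge\sigma_K}b(s,v^K(s))\,ds,\qquad
|v^K(\sigma_K)|\ge K\ \text{ if }\sigma_K<\infty.
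\end{equation}
Moreover $w_\gamma^K(t)=\psi_\gamma(t\wedge\tau_\gamma^K,v_\gamma^K(t))$ tends to
$\psi(t\wedge\sigma_K,v^K(t))$ locally uniformly.

\step{Step 3. The three assertions.}
(a) By \eqref{eq:lim}, the limit solves \eqref{eq:ode} up to time $\sigma_K$, and
$\sigma_K\ge\inf\{t:|v^K(t)|\ge K\}$.

(b) Uniqueness forces $v^K=v$ up to time $\sigma_K$, whence $\sigma_K\ge\tau^K$.
So the supremum in (b) tends to $0$ in probability along the chosen subsequence.
Since the first subsequence was arbitrary, it does so along the whole sequence.

(c) The relations $\tau_\gamma^K\le\tau_\gamma^{K+1}$ and
$v_\gamma^K=v_\gamma^{K+1}(\cdot\wedge\tau_\gamma^K)$ pass to the limit. Hence
the paths $v^K$ piece together to one solution $v$. If $\sup_K\sigma_K$ were
finite, \eqref{eq:lim} would make $v$ unbounded on a bounded interval. Thus
$\sigma_K\to\infty$ almost surely. For a given outcome and a given $T$, choose
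$K$ with $\sigma_K>T$. Then $(v_\gamma,w_\gamma)=(v_\gamma^K,w_\gamma^K)$ on
$[0,T]$ for small $\gamma$. So $(v_\gamma,w_\gamma)\to(v,\psi(\cdot,v))$ locally
uniformly along the subsequence, almost surely. \qed

\subsection{Proof of Theorem \ref{th:dd}}\label{sec:pfdd}

The substitution $w=w(t)+\sqrt\gamma\,u$ turns
$\Psi_\gamma(t,w)-w^\top(v(t)+\sqrt\gamma\,x)$ into
$\gamma\{\tP_\gamma(t,u)-u^\top x\}$ plus a term free of $u$. Comparing
minimizers,
\begin{equation}\label{eq:scale}
\psi_\gamma(t,v(t)+\sqrt\gamma\,x)=w(t)+\sqrt\gamma\,\tp_\gamma(t,x).
\end{equation}
By Lemma~\ref{lem:cvx}, all the mirror maps are $\beta^{-1}$-Lipschitz in $x$,
and $\tp_\gamma$ converges to the continuous map $\tp$ uniformly on compact sets.
Until Step~4 we use only the weaker fact that
\begin{equation}\label{eq:bp}
\tp_\gamma\to\tp\ \text{ pointwise},\qquad
\limsup_{\gamma\to0}\|\tp_\gamma(\cdot,0)\|_T<\infty\ \text{ for all }T.
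\end{equation}
By \eqref{eq:scale} and \eqref{eq:bp}, the drift in \eqref{eq:sde} is measurable
in $t$. It is Lipschitz in $x$ and bounded at $x=0$, uniformly for $t\le T$.
Picard iteration therefore gives a unique continuous solution $V$ for each
continuous path $M$, and $V$ is a measurable function of $M$.

\step{Step 1. The noise converges.}
Fix $T$ and $K>\|v\|_T$, and take $R$ as in Section~\ref{sec:pfat}. For $t\le T$,
the maps $b_\gamma(t,\cdot)$ and $b(t,\cdot)$ are Lipschitz on $B_K$ with
constant $L=\beta^{-1}\sup_{B_R}|\nabla G|$. As $T$ and $K$ may be taken large,
the solution of \eqref{eq:ode} is unique. Theorem~\ref{th:at}(b) now gives
\[
P(\tau_\gamma^K>T)\to1,\qquad \|w_\gamma-w\|_T\pto0.
\]
The variables \eqref{eq:eta} have conditional covariance
$\Sigma(w_k)\IF\{k\gamma<\tau_\gamma^K\}$. By (L), Lemma~\ref{lem:noise}(b)
applies with $S(t)=\Sigma(w(t))$. Since $X_\gamma=N_\gamma$ on $[0,T]$ when
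$\tau_\gamma^K>T$, and $T$ is arbitrary,
\[
M_\gamma:=\gamma^{-1/2}N_\gamma\weakto M\quad\text{in }C([0,\infty))^d.
\]
By (A4) we may assume that $M_\gamma\to M$ locally uniformly, almost surely.
Equation \eqref{eq:int} determines the iterates recursively from $M_\gamma$, so
they carry over to the new probability space with the same law.

\step{Step 2. The path $y_\gamma=v+\sqrt\gamma\,V$ nearly solves the recursion.}
By \eqref{eq:scale}, \eqref{eq:bp} and the continuous differentiability of $G$,
\[
\frac{b_\gamma(s,y_\gamma(s))-G(w(s))}{\sqrt\gamma}
=\frac{G\big(w(s)+\sqrt\gamma\,\tp_\gamma(s,V(s))\big)-G(w(s))}{\sqrt\gamma}
\to\nabla G(w(s))\,\tp(s,V(s)).
\]
For each outcome, this convergence is pointwise and bounded on $[0,T]$.
Integrating, and using \eqref{eq:ode} and \eqref{eq:sde}, we get by dominated
convergence
\begin{equation}\label{eq:cons}
y_\gamma(t)=v_0-\int_0^tb_\gamma(s,y_\gamma(s))\,ds
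+\sqrt\gamma\,\{M(t)+r_\gamma(t)\},\qquad \|r_\gamma\|_T\to0.
\end{equation}

\step{Step 3. Comparison.}
The event $E_\gamma=\{\tau_\gamma^K>T,\ \|y_\gamma\|_T\le K\}$ has probability
tending to $1$. On it, subtract \eqref{eq:cons} from \eqref{eq:int} and divide by
$\sqrt\gamma$. For $t\le T$ this gives
\[
|V_\gamma(t)-V(t)|\le\varepsilon_\gamma+L\int_0^t|V_\gamma(s)-V(s)|\,ds,
\]
where
\[
\varepsilon_\gamma=\|r_\gamma\|_T+\sup_{t\le T}|M_\gamma([t])-M(t)|
+\sqrt\gamma\,\sup_{B_R}|G|\to0\quad\text{almost surely.}
\]
By (A5),
\begin{equation}\label{eq:gron}
\|V_\gamma-V\|_T\le e^{LT}\varepsilon_\gamma\quad\text{on }E_\gamma.
\end{equation}
Hence $\|V_\gamma-V\|_T\pto0$.

\step{Step 4. The primal iterates.}
Taking $x=V_\gamma(t)$ in \eqref{eq:scale} shows that
$W_\gamma(t)=\tp_\gamma(t,V_\gamma(t))$. Therefore
\begin{equation}\label{eq:W}
|W_\gamma(t)-W(t)|\le\beta^{-1}|V_\gamma(t)-V(t)|
+|\tp_\gamma(t,V(t))-\tp(t,V(t))|.
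\end{equation}
Since $\tp_\gamma\to\tp$ uniformly on compact sets, $\|W_\gamma-W\|_T\pto0$. As
$T$ is arbitrary, $(V_\gamma,W_\gamma)\weakto(V,W)$ in $D([0,\infty))^{2d}$. \qed

\subsection{Proof of Theorem \ref{th:l1}}\label{sec:pfl1}

Put $\lambda_\gamma(t)=\gamma^{-1/2}g(\itg,\gamma)$. Since $v=w$, definition
\eqref{eq:breg} becomes
\begin{equation}\label{eq:quot}
\tP_\gamma(t,u)=\tfrac12|u|^2
+\lambda_\gamma(t)\,\frac{\Pc(w(t)+\sqrt\gamma\,u)-\Pc(w(t))}{\sqrt\gamma}.
\end{equation}
This tends to \eqref{eq:tPdir} at every $(t,u)$, so $\tp_\gamma\to\tp$ pointwise
by Lemma~\ref{lem:cvx}(b). If $p$ is a subgradient of $\Pc$ at $w(t)$, then $u=0$
minimizes $\tP_\gamma(t,u)-\lambda_\gamma(t)\,u^\top p$. In other words
$\tp_\gamma(t,\lambda_\gamma(t)p)=0$, and Lemma~\ref{lem:cvx}(a) gives
$|\tp_\gamma(t,0)|\le\lambda_\gamma(t)|p|$. By (A1), $|p|$ is bounded for
$t\le T$. Thus \eqref{eq:bp} holds, and with it Steps 1--3 of
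Section~\ref{sec:pfdd} and the bound \eqref{eq:W}. The right side of
\eqref{eq:W} tends to $0$ in probability for each fixed $t$. This proves (a).

For (b), each coordinate of $w$ is either identically zero or bounded away from
zero on $\Tc$. For fixed $u$ and small $\gamma$, the quotient in \eqref{eq:quot}
then equals $\Pc'(w(t);u)$ and is constant on $\Tc$. Lemma~\ref{lem:cvx}(c)
applies on $\Tc$, so the right side of \eqref{eq:W} tends to $0$ in probability
uniformly there. \qed

\section{Auxiliary results}\label{sec:aux}

Apart from the Arzel\`a--Ascoli, Prohorov and Picard theorems, the proofs use the
following facts.
\begin{itemize}
\item[(A1)] A finite convex function on $\R^d$ is Lipschitz on bounded sets. If
finite convex functions on $\R^d$ converge pointwise to a finite function, they
converge uniformly on compact sets \citep[Theorems 10.4 and 10.8]{R70}.

\item[(A2)] (Doob, Burkholder.) Martingale differences $D_1,\dots,D_n$ in $\R^d$
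satisfy
\[
\E\max_{m\le n}\Big|\sum_{k\le m}D_k\Big|^2\le4\sum_k\E|D_k|^2,\qquad
\E\Big|\sum_kD_k\Big|^4\le C_d\,\E\Big(\sum_k|D_k|^2\Big)^2
\]
\citep[Theorems 2.2 and 2.10, applied to each coordinate]{HH80}.

\item[(A3)] A sequence of continuous processes $Y_n$ with $Y_n(0)=0$ is tight in
$C([0,T])^d$ if and only if, for every $\varepsilon>0$,
\[
\lim_{\delta\to0}\limsup_nP\Big(\sup_{|t-s|\le\delta}|Y_n(t)-Y_n(s)|>\varepsilon\Big)=0
\]
\citep[Theorem 7.3]{B99}. It suffices that $\E|Y_n(t)-Y_n(s)|^4\le C|t-s|^2$ for
all $n,s,t$ \citep[Corollary 16.9]{K02}.

\item[(A4)] (Skorohod.) If $Y_n\weakto Y$ in a separable metric space, there are
random elements with the same respective laws, on one probability space, that
converge almost surely \citep[Theorem 6.7]{B99}.

\item[(A5)] (Gronwall.) If $x\ge0$ is bounded and measurable on $[0,T]$, and
$x(t)\le\varepsilon+L\int_0^tx(s)\,ds$ there with $L\ge0$, then
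$x(t)\le\varepsilon e^{Lt}$.
\end{itemize}

\end{document}
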